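# The Worst-Case Basis Size of Near-Optimal Randomized Decisions in Adversarial Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender who randomizes against evasion must assign a blocking probability to each of $2^n$ binary feature vectors. Li and Vorobeychik proposed writing this function in a small parity basis, but gave no bound on how large the basis must be. We determine the worst-case answer, up to a factor $n$ and a constant in the exponent, for $m$ ideal attack vectors and arbitrary benign traffic.

To come within an additive $\epsilon$ of the optimal utility, $n\,m^{O(1/\epsilon^2)}$ parities suffice when $m\ge1/\epsilon$ and the inspection budget is at least $1/m$. Conversely, $m^{\Omega(1/\epsilon^2)}$ terms can be necessary, both for parities selected from the data and for any basis fixed in advance. The lower bound holds for small $\epsilon$, for $\ln m$ above a threshold of order $\epsilon^{-o(1)}$, for $n\ge\epsilon^{-2}\ln m$, and for attackers whose payoff decays at rate about $\epsilon^2/\ln m$ per changed feature. Without a basis, a near-optimal policy can be computed in polynomial time.

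The proof constructs functions over large alphabets with linear approximate degree and small, error-tolerant certificates. In the same range of $m,n,\epsilon$, it also shows that $(1+\epsilon)$-approximate near neighbor has quantum communication complexity $\Theta(\epsilon^{-2}\log m)$.

## 1 Introduction

Spam filters and intrusion detectors face opponents who edit their inputs to escape detection [1, 2]. A defender can answer by committing to a randomized policy $q$, which blocks an input $x$ with probability $q(x)$. Li and Vorobeychik [3] cast the choice of $q$ as a linear program with one variable for every feature vector. To make it manageable, they restrict the policy to the form $q=\sum_j\alpha_j\phi_j$, where the $\phi_j$ are a few parity functions selected from data. Their algorithm is optimal for the selected basis. Their analysis does not say whether a small basis can come close to the unrestricted optimum, or whether another kind of basis would do better.

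Against finitely many attack vectors, an optimal policy is a function of the distances to those vectors. Two lines of work therefore bear on these questions. The first is dimensionality reduction. Kushilevitz, Ostrovsky and Rabani [4] showed that $O(\epsilon^{-2}\log m)$ random parities suffice to test approximately whether a point is near one of $m$ others. This quantity is optimal for classical communication protocols [5], and for Euclidean embeddings and sketches [6, 7]. However, these lower bounds do not cover arbitrary linear combinations of basis functions. In particular, a function can have a short approximate expansion and still require much classical communication [8].

The second line is approximate degree, which does give lower bounds on linear expansions [9]. Bun and Thaler [10] amplified degree recursively to obtain constant-depth circuits on $N$ variables with approximate degree $\Omega(N^{1-\eta})$, for any fixed $\eta>0$. Sherstov [11] achieved the same with constant-width DNF formulas. These are the closest precedents for our proof. For our purpose, any unbounded loss in degree reappears in the exponent of $m$. We need degree $\Omega(N)$, and certificates that remain convincing when a constant fraction of their entries is wrong.

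We obtain both from an amplification step whose total loss is a constant, however often it is repeated. Our contributions are:

1. a polynomial-time algorithm for near-optimal policies that uses no basis (Proposition 2.1);
2. a data-independent basis of $n\,m^{O(1/\epsilon^2)}$ parities, for $m\ge1/\epsilon$ and budget at least $1/m$ (Theorem 3.1);
3. our main result, a matching lower bound of $m^{\Omega(1/\epsilon^2)}$ for small $\epsilon$, large enough $m$ and $n$, and slowly decaying attacker payoffs (Theorem 3.2 and Corollary 3.3);
4. the linear degree bound behind it (Theorem 3.4); and
5. the quantum communication complexity of approximate near neighbor, for the same range of $m,n,\epsilon$ (Theorem 4.1).

All proofs are in the appendices.

## 2 Model

We use the game of [3]. Inputs lie in $\mathcal X=\{0,1\}^n$, with Hamming distance $d$. We write $d(x,Y)=\min_{y\in Y}d(x,y)$. The defender commits to $q:\mathcal X\to[0,1]$, and $f=1-q$ denotes the probability that an input passes.

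### 2.1 Attacker Model

The attackers have ideal vectors $y_1,\dots,y_m$, such as the malicious instances in a training set. An attacker who prefers $y$ and submits $x$ earns
$$V(y)\,e^{-\delta d(x,y)}f(x),$$
where $V(y)\in[0,1]$ and $\delta>0$. With probability $P_A$ the attacker is adaptive and chooses the best $x$. Otherwise the attacker is static and submits $y$.

We treat these as $2m$ types. For $j\le m$, put
$$K_j(x)=e^{-\delta d(x,y_j)},\qquad K_{m+j}(x)=\mathbf 1[x=y_j].$$
Per unit of value, type $j$ earns $v_j(f)=\max_xK_j(x)f(x)$.

### 2.2 Defender Model

With probability $w_0$ an input is benign and drawn from an arbitrary distribution $\mu$. With probability $w_j$ it comes from an attacker who prefers $y_j$. Some $w_j$ may be zero, so $m$ is only an upper bound on the number of attack vectors. Passing a benign input $x$ is worth $G(x)\in[0,1]$. The defender's utility is
$$U(q)=w_0\,\mathbb E_\mu[Gf]-\sum_{j=1}^{2m}\ell_j\,v_j(f),$$
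where $\ell_j=P_Aw_jV(y_j)$ and $\ell_{m+j}=(1-P_A)w_jV(y_j)$. Note that $\sum_j\ell_j\le1$.

The *load* of $q$ is $w_0\mathbb E_\mu q+\sum_{j=1}^mw_jq(y_j)$. A policy is feasible if its load is at most the budget $c\in(0,1]$. It is *$\epsilon$-optimal* if it is feasible and $U(q)\ge\mathrm{OPT}-\epsilon$, where $\mathrm{OPT}$ is the maximum over all feasible policies. Throughout, $0<\epsilon\le1/2$.

### 2.3 Model Analysis

For $v\in[0,1]^{2m}$, define
$$f_v(x)=\min\Big\{1,\ \min_{j:K_j(x)>0}\frac{v_j}{K_j(x)}\Big\}.\tag{1}$$
This is the largest passing function that holds every type $j$ to at most $v_j$. It is a multiplicative form of McShane's extension [12]. Braverman and Garg [13] use a related envelope in strategic classification. Since $f_v(x)$ is concave in $v$, we can optimize over these functions directly.

**Proposition 2.1.** *Suppose that $\mu$ can be sampled, $G$ can be evaluated, and the other parameters, including $e^{-\delta}$, are given as rationals. With probability at least $0.9$, one can compute an $\epsilon$-optimal policy of the form $(1-\epsilon/3)(1-f_v)$. The time is polynomial in $n,m,1/\epsilon,1/c$ and the bit length of the data.*

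Thus any superpolynomial cost below comes from the use of a linear expansion.

## 3 Basis Representations of Randomized Decisions

The parity on $S\subseteq[n]$ is $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. The *weight* of an expansion $\sum_j\alpha_j\phi_j$ is $\sum_j|\alpha_j|$.

### 3.1 Basis Construction

Let $S$ contain each feature independently with probability $(1-e^{-\delta})/2$. Then
$$\mathbb E_S[\chi_S(x)\chi_S(y)]=e^{-\delta d(x,y)}.\tag{2}$$
So the parity sketch of [4] is a random feature map, in the sense of [14], for the attacker's payoff. We evaluate a slightly relaxed form of (1) on a short sketch, and average over sketches.

**Theorem 3.1.** *Let $m\ge1/\epsilon$. For all $n$ and $\delta$ there is a set of $n\,m^{O(1/\epsilon^2)}$ parities, depending only on $n,m,\epsilon,\delta$, with the following property. For every instance with budget $c\ge1/m$, their span contains an $\epsilon$-optimal policy of weight $m^{O(1/\epsilon^2)}$.*

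The coefficients here may be negative and have large total weight, whereas the program in [3] asks for nonnegative coefficients of total weight at most one. We show next that large weight is unavoidable.

### 3.2 Limits of Scaling Up

Fix a sufficiently large absolute constant $C_0$, and then a sufficiently small absolute constant $\epsilon_0$. Put
$$\kappa=\exp\big(C_0(\ln\ln(1/\epsilon))^2\big)=\epsilon^{-o(1)}.$$
Call $(m,\epsilon)$ *admissible* if $\epsilon\le\epsilon_0$ and $\ln m\ge\kappa^2$. Admissible pairs satisfy $m\ge1/\epsilon$ and
$$m^{1/\kappa}\ge2\epsilon^{-2}\ln m.\tag{3}$$
To see (3), let $t=(\ln m)/\kappa\ge\kappa$. Then $\ln m\le t^2$ and $\epsilon^{-2}\le e^{t/2}$, while $2t^2\le e^{t/2}$.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ for which the following holds. Let $(m,\epsilon)$ be admissible, and let $r$ be an integer with $\epsilon^{-2}\ln m\le r\le n$. Let $\mathcal D$ be any family of functions $\mathcal X\to[-1,1]$ with at most $\exp(m^{1/\kappa})$ distinct restrictions to $\{0,1\}^r\times\{0\}^{n-r}$.*

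*Then there is an instance with at most $m$ attack vectors, $\delta=1/r$, and $G=V=P_A=c=1$, in which every expansion over $\mathcal D$ of an $\epsilon$-optimal policy has weight at least $m^{c_0/\epsilon^2}$.*

In these instances, maximizing $U$ is the same as minimizing false positives plus the attackers' expected payoff. The defender may choose terms from $\mathcal D$ with full knowledge of the instance.

The family can be very rich. For example, fix $\epsilon\le\epsilon_0$, take $m$ large, and let $n=r=\lceil\epsilon^{-2}\ln m\rceil$. Then $\mathcal D$ may contain all Boolean circuits of any fixed polynomial size. A weighted ensemble of these circuits needs weight $2^{\Omega(n)}$, with an absolute constant in the exponent, although there are at most $e^{\epsilon^2n}$ attack vectors.

**Corollary 3.3.** *Let $(m,\epsilon)$ be admissible, $n\ge\epsilon^{-2}\ln m$, and $\delta=1/\lceil\epsilon^{-2}\ln m\rceil$. Consider instances with at most $m$ attack vectors and $G=V=P_A=c=1$.*

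*(a) In some instance, every $\epsilon$-optimal policy has at least $m^{c_0/\epsilon^2}$ nonzero Fourier coefficients.*

*(b) A linear space of functions that contains an $\epsilon$-optimal policy for every instance has dimension at least $m^{c_0/\epsilon^2}$.*

*(c) Let $\Phi$ map $\mathcal X$ into the unit ball of a Hilbert space. In some instance, every $\epsilon$-optimal policy of the form $\langle\Phi(x),\Theta\rangle$ has $\|\Theta\|\ge m^{c_0/\epsilon^2}$.*

Parts (a) and (b) place no restriction on coefficients. Together with Theorem 3.1, they show that random parities are a worst-case optimal fixed basis, up to a factor $n$ and the constant in the exponent. Selecting the parities from data does not change the order of that exponent.

The proof has an algebraic step and a geometric step.

#### 3.2.1 Small Patterns and Linear Degree

Let $\Sigma$ be a finite alphabet. A function on $\Sigma^N$ has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ positions. A *$k$-pattern* is a set of $k$ pairs $(i,\sigma)\in[N]\times\Sigma$ with distinct positions $i$. A nonempty family $\mathcal C$ of $k$-patterns defines the *score*
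$$s(u)=\max_{C\in\mathcal C}\frac{|\{(i,\sigma)\in C:u_i=\sigma\}|}{k}\in[0,1].$$

**Theorem 3.4.** *There is an absolute constant $\rho>0$ with the following property. For every sufficiently large $L$, there are $N,k,\Sigma$ and a family of $k$-patterns such that*
$$L/2\le N/k\le L,\qquad k+\ln(N|\Sigma|)\le\exp\big(O((\ln\ln L)^2)\big),$$
*and every function $p$ of degree at most $\rho N$ satisfies $\|p-s\|_\infty>0.45$.*

To amplify degree, we make each symbol the slope of a random line, as in secret sharing [15]. The new string is a list of random points on these lines. A single point says nothing about its slope, so a polynomial learns about the old string only through pairs of points on the same line.

As in collision lower bounds [16, 17], we make the collision rate a variable. The polynomial stays bounded while this rate grows by a factor of order $N/D$. This lets us lower its degree from $D$ to $O(D\sqrt{D/N})$. The recurrence is that of Bun and Thaler [10], but with no logarithmic factor and no dependence on the alphabet. In addition, two distinct lines meet at most once, so the score is almost preserved. These two facts keep the total loss constant.

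#### 3.2.2 From Patterns to Attack Vectors

Duality turns Theorem 3.4 into two distributions that low-degree functions cannot distinguish. We mask each symbol by an entry of a large random table, in the spirit of the pattern matrix method [9]. We then represent sets by unit vectors, as in [5], and map them to the cube by random hyperplanes [18]. Patterns become attack vectors. A constant gap in score becomes a relative gap of order $\sqrt{k/N}$ in distance.

For distributions $\mu_0,\mu_1$, write $\operatorname{adv}(\phi)=\mathbb E_{\mu_1}\phi-\mathbb E_{\mu_0}\phi$.

**Theorem 3.5.** *There is an absolute constant $c_1\in(0,1)$ for which the following holds. Let $(m,\epsilon)$ be admissible and let $r\ge\epsilon^{-2}\ln m$ be an integer. There are a number $\Delta\in[100\epsilon,1/2]$ and a finitely supported random triple $(Y,\mu_0,\mu_1)$, where $Y\subseteq\{0,1\}^r$ has at most $m$ points and $\mu_0,\mu_1$ are distributions on $\{0,1\}^r$, such that:*

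*(i) every outcome satisfies*
$$\mathbb E_{\mu_0}\Big|\frac{d(x,Y)}r-\frac12\Big|+\mathbb E_{\mu_1}\Big|\frac{d(x,Y)}r-\Big(\frac12-\Delta\Big)\Big|\le\frac\Delta4;$$

*(ii) every fixed $\phi:\{0,1\}^r\to[-1,1]$ satisfies*
$$\Pr\big[\,|\operatorname{adv}(\phi)|>m^{-c_1/\epsilon^2}\,\big]\le\exp(-2m^{1/\kappa}).$$

In the game, $\mu_0$ is the benign traffic and $\mu_1$ describes an evasion strategy. A policy based on $d(x,Y)$ separates the two. A policy of small weight cannot, and does almost no better than blocking everything.

## 4 Approximate Near Neighbor

Suppose that Alice holds $x\in\{0,1\}^n$ and Bob holds a set $Y$ of at most $m$ points. For a public radius $R>0$, they must distinguish $d(x,Y)\le R$ from $d(x,Y)\ge(1+\epsilon)R$, with error at most $1/3$. With shared randomness, $O(\epsilon^{-2}\log m)$ bits suffice [4]. The matching lower bound of [5] is for classical protocols. Quantum algorithms can estimate a single mean to accuracy $\epsilon$ at cost $O(1/\epsilon)$, so one might expect a saving here. There is none.

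**Theorem 4.1.** *Let $(m,\epsilon)$ be admissible and $n\ge\epsilon^{-2}\ln m$. For the worst radius $R$, this problem has quantum communication complexity $\Theta(\epsilon^{-2}\log m)$, with prior entanglement and any number of rounds allowed.*

## 5 Conclusions

For admissible parameters, $n\ge\epsilon^{-2}\ln m$ and budget at least $1/m$, the worst-case basis size of an $\epsilon$-optimal policy is $m^{\Theta(1/\epsilon^2)}$, up to a factor $n$. Parities attain this bound, which supports their use in [3]. Yet no fixed basis has size polynomial in $m$ with an exponent independent of the accuracy. The nonlinear form (1) needs only the attack vectors and $2m$ numbers.

The lower bound is asymptotic, and its constants are poor. It uses a small $\delta$ and benign traffic of large support. It therefore does not apply to a fixed value such as $\delta=1$, or to an objective evaluated on a small benign sample. For general families of functions selected from data, it bounds the weight and not the number of terms. Finally, Theorem 3.4 uses large alphabets and growing patterns, so it does not settle whether polynomial-size constant-depth circuits can have linear approximate degree.

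# Appendices

## A Model Analysis

*Proof of Proposition 2.1.* Let $\tau=\epsilon/3$ and $\eta=\tau c/2$. For $v\in[\tau,1]^{2m}$, put
$$W(v)=w_0\mathbb E_\mu[Gf_v]-\sum_j\ell_jv_j\le U(1-f_v).$$
Let $f$ be the passing function of an optimal policy, and set $v_j=\max\{\tau,v_j(f)\}$. Then $f_v\ge f$. Hence $1-f_v$ is feasible and $W(v)\ge\mathrm{OPT}-\tau$.

On this box, $f_v(x)$ is $(1/\tau)$-Lipschitz in $v$ for the maximum norm. Apply Hoeffding's inequality on a grid of spacing $\tau\eta/4$. With probability at least $0.9$, a sample of size $O(m\eta^{-2}\ln(1/(\tau\eta)))$ estimates both $W(v)$ and the load of $1-f_v$ to within $\eta$, for all $v$ at once.

Maximize the estimate of $W$ subject to estimated load at most $c+\eta$. This is a linear program. For each sample point or attack vector $x$, replace $f_v(x)$ by a variable $z_x\in[0,1]$ with $K_j(x)z_x\le v_j$ for all $j$. Increasing $z_x$ harms neither the objective nor the load, so the replacement is exact.

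The solution $\hat v$ has $W(\hat v)\ge\mathrm{OPT}-\tau-2\eta$, and its true load is at most $(1+\tau)c$. Multiplying $1-f_{\hat v}$ by $1-\tau$ makes it feasible and costs at most $\tau$. The total loss is at most $3\tau$. □

## B Basis Construction

*Proof of Theorem 3.1.* Put $\tau=\epsilon/5$, $\eta=\tau/m$, and $T=\lceil2\tau^{-2}\ln(8m/\eta)\rceil$. A *sketch* consists of $T$ sets drawn as in (2) and $T$ uniformly random sets, all independent.

For $z\in\mathcal X$, the averages of $\chi_S(z)$ over the two groups have means $e^{-\delta d(z,0)}$ and $\mathbf 1[z=0]$. Call the sketch *bad for $z$* if either average is more than $\tau$ from its mean. By Hoeffding's inequality, this has probability at most $\eta/(2m)$.

Draw $R=\lceil6(n+2)m/\eta\rceil$ independent sketches. By the Chernoff bound, the probability that more than an $\eta/m$ fraction are bad for a given $z$ is at most $e^{-n-2}$. Fix sketches for which this happens for no $z$. The basis consists of all products of parities taken from a single sketch. It has at most $R\,4^T=n\,m^{O(1/\epsilon^2)}$ elements.

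Now take an instance and an optimal policy $q=1-f$, and let $v_j=v_j(f)$. Evaluating a sketch at the points $x\oplus y_j$ gives estimates $\hat K_j(x)$ of all $2m$ values $K_j(x)$. Define
$$F(x)=\min\Big\{1,\ \min_{j:\hat K_j(x)>0}\frac{v_j+\tau}{\hat K_j(x)}\Big\}.$$
Then $1-F$ is a $[0,1]$-valued function of the $2T$ parities of $x$ in the sketch. It lies in the span of the basis. By Parseval's identity and Cauchy–Schwarz, its weight is at most $2^T$.

Suppose the sketch is bad for none of the points $x\oplus y_j$. Then $\hat K_j(x)f(x)\le v_j+\tau$ for all $j$, so $F(x)\ge f(x)$. Also
$$K_j(x)F(x)\le\hat K_j(x)F(x)+\tau\le v_j+2\tau.$$
For each $x$, this applies to all but an $\eta$ fraction of the sketches. The average $\bar f$ of the functions $F$ therefore satisfies
$$\bar f\ge f-\eta,\qquad v_j(\bar f)\le v_j+2\tau+\eta.$$

Take $\tilde q=(1-\tau)(1-\bar f)$. Its load is at most $(1-\tau)(c+\eta)\le c$, because $\eta\le\tau c$. Its passing function lies between $\bar f$ and $\bar f+\tau$. Hence $U(\tilde q)\ge\mathrm{OPT}-3\tau-2\eta\ge\mathrm{OPT}-\epsilon$. □

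## C Small Patterns and Linear Degree

We use Bernstein's classical growth inequality. If a univariate polynomial $P$ has degree at most $D$ and $|P|\le1$ on $[-1,1]$, then
$$|P(\zeta)|\le\max_\pm\big|\zeta\pm\sqrt{\zeta^2-1}\big|^D\qquad(\zeta\in\mathbb C).\tag{4}$$

**The encoding.** Let $\mathcal C$ be a family of $k$-patterns on $\Sigma^N$, and let $B\ge2$ be an integer. Choose a prime field $\mathbb F$ with $B|\Sigma|\le|\mathbb F|\le2B|\Sigma|$. Regard $\Sigma$ and $[B]$ as subsets of $\mathbb F$. Put
$$N'=2B^2N,\qquad k'=Bk,\qquad\Sigma'=([N]\times[B]\times\mathbb F)\cup\{\bot\}.$$
Then $|\Sigma'|\le2N'|\Sigma|$.

For $u\in\Sigma^N$, form the random string $\operatorname{Enc}(u)\in(\Sigma')^{N'}$ as follows. First draw $\beta\in\mathbb F^N$ uniformly. Given $\beta$, draw the $N'$ symbols independently. Each is $\bot$ with probability $1/2$. Otherwise it is $(i,b,\beta_i+bu_i)$ for a uniform $(i,b)\in[N]\times[B]$.

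To form a new pattern, choose $C\in\mathcal C$ and any $\beta'\in\mathbb F^N$. Place the $Bk$ symbols
$$(i,b,\beta'_i+b\sigma),\qquad(i,\sigma)\in C,\ b\in[B],$$
at any $Bk$ distinct positions. Let $\mathcal C'$ be the family of all these patterns, and let $s'$ be its score.

**Lemma C.1.** *For every $u$, we have $|\mathbb E\,s'(\operatorname{Enc}(u))-s(u)|\le1/B$.*

*Proof.* If $\sigma\ne u_i$, then $\beta'_i+b\sigma=\beta_i+bu_i$ for at most one $b$. So an unmatched entry of $C$ contributes at most one match to a new pattern, while a matched entry contributes at most $B$. Thus $s'(\operatorname{Enc}(u))\le s(u)+1/B$ always.

For the other direction, take $C$ attaining $s(u)$, and take $\beta'=\beta$. Place each of the resulting symbols that occurs in $\operatorname{Enc}(u)$ at a position where it occurs. Place the rest at unused positions. A given pair $(i,b)$ is never drawn with probability $(1-\frac1{2NB})^{N'}\le e^{-B}\le1/B$. Hence $\mathbb E\,s'(\operatorname{Enc}(u))\ge(1-1/B)s(u)$. □

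**Lemma C.2.** *Let $p:(\Sigma')^{N'}\to\mathbb R$ have degree at most $D$, where $D$ is an integer with $1\le D\le N/12$. Put $J=\lceil220D\sqrt{D/N}\rceil$. There is a function $\tilde p$ on $\Sigma^N$ of degree at most $J-1$ such that, for all $u$,*
$$|\mathbb E\,p(\operatorname{Enc}(u))-\tilde p(u)|\le150^{-J}\|p\|_\infty.$$

*Proof.* We may assume $\|p\|_\infty=1$.

*Step 1: variable sampling rates.* Given $u$ and $\beta$, let $\theta_i$ be the law of $(i,b,\beta_i+bu_i)$ for uniform $b$. Let $\theta_\bot$ be the point mass at $\bot$. For $\lambda\in\mathbb R^N$, define
$$\theta_\lambda=\theta_\bot+\sum_i\lambda_i(\theta_i-\theta_\bot),\qquad P(\lambda,u)=\mathbb E_\beta\int p\,d\theta_\lambda^{\otimes N'}.$$
The signed measure $\theta_\lambda$ has total mass one. Each summand of $p$ involves at most $D$ positions, so $P$ has degree at most $D$ in $\lambda$. Write
$$P(\lambda,u)=\sum_eP_e(u)\prod_i\lambda_i^{e_i}.$$

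We claim that $P_e(u)$ depends on $u_i$ only if $e_i\ge2$. Indeed, $P_e$ is a sum of expected integrals against products in which $\theta_i-\theta_\bot$ occurs exactly $e_i$ times. If $e_i=0$, then $u_i$ does not appear. If $e_i=1$, no other factor involves $\beta_i$ or $u_i$. Averaging over $\beta_i$ then replaces $\theta_i$ by the uniform law on $\{i\}\times[B]\times\mathbb F$, which does not depend on $u_i$.

Let $\lambda\ge0$ and $\Lambda=\sum_i\lambda_i$. If $\Lambda\le1$, then $\theta_\lambda$ is a probability measure and $|P(\lambda,u)|\le1$. If $\Lambda>1$, the polynomial $t\mapsto P(t\lambda/\Lambda,u)$ is bounded by one on $[0,1]$. Rescaling and applying (4) at $\zeta=2\Lambda-1$ gives
$$|P(\lambda,u)|\le(4\Lambda)^D\le e^{2\Lambda D}.\tag{5}$$

*Step 2: one collision parameter.* For real $a\ge1$, draw the $\lambda_i$ independently. Each equals $a/(2N)$ with probability $1/a$, and is zero otherwise. For every integer $t\ge1$, we have $\mathbb E\lambda_i^t=(2N)^{-t}a^{t-1}$. Therefore
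$$\Gamma(a,u):=\mathbb E_\lambda P(\lambda,u)=\sum_{j=0}^D\Gamma_j(u)a^j$$
is a polynomial in $a$. The coefficient $\Gamma_j$ is a linear combination of those $P_e$ with $\sum_i\max\{e_i-1,0\}=j$. Each of these depends on at most $j$ positions of $u$, so $\Gamma_j$ has degree at most $j$. Also, $\Gamma(1,u)=\mathbb E\,p(\operatorname{Enc}(u))$.

*Step 3: boundedness.* Put $A=N/(6D)\ge2$, and let $1\le a\le A$. The number $X$ of nonzero $\lambda_i$ is binomial with mean $\xi=N/a\ge6D$, and $\Lambda=X/(2\xi)$. When $\Lambda>1$ we have $X>2\xi$, and (5) gives
$$|P(\lambda,u)|\le e^{X/6}\le2^Xe^{-X/2}\le2^Xe^{-\xi}.$$
Since $\mathbb E\,2^X=(1+1/a)^N\le e^\xi$, it follows that $|\Gamma(a,u)|\le2$ on $[1,A]$.

*Step 4: truncation.* Map $[1,A]$ to $[-1,1]$ by $\zeta=-1+\omega$, where $\omega=2(a-1)/(A-1)$. For complex $a$ with $|a|=1000$, we have $|\omega|\le24024\,D/N$. Moreover,
$$\big|\zeta\pm\sqrt{\zeta^2-1}\big|\le1+|\omega|+\sqrt{|\omega|(2+|\omega|)}=e^{\operatorname{arccosh}(1+|\omega|)}\le e^{\sqrt{2|\omega|}}.$$
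Since $\sqrt{48048}<220$, inequality (4) gives $|\Gamma(a,u)|\le2e^J$ on this circle. Cauchy's estimate yields $|\Gamma_j(u)|\le2e^J1000^{-j}$.

Take $\tilde p=\sum_{j<J}\Gamma_j$. Its distance from $\Gamma(1,u)$ is at most
$$2e^J\sum_{j\ge J}1000^{-j}\le2.003\,(e/1000)^J\le150^{-J}.\qquad\square$$

*Proof of Theorem 3.4.* For $l\ge0$, put
$$B_l=2^{l+7},\qquad\rho_l=2^{-200(4/3)^l},\qquad\rho=\rho_0.$$
From $(4/3)^l\ge1+l/3$ we obtain
$$2B_l^2\rho_l\le2^{-185},\qquad220\,(2B_l^2\rho_l)^{3/2}\le\rho_{l+1}.\tag{6}$$
For the second inequality, take base-two logarithms and use $\frac{200}6(4/3)^l\ge3l+30.5$.

Let $h$ be least with $\rho_h<1/L$, so that $h=O(\ln\ln L)$. Then $\Pi=\prod_{l<h}2B_l=2^{O(h^2)}$ is at most $L$ for large $L$.

Start at level $h$ with $N_h=\lfloor L/\Pi\rfloor$, alphabet $\{0,1\}$, and the single pattern $\{(1,1)\}$. Its score is $s_h(u)=u_1$. For $l=h-1,\dots,0$, obtain level $l$ by encoding level $l+1$ with $B=B_l$. Write $N_l$ and $s_l$ for the length and score at level $l$. The required family is the one at level $0$.

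Each encoding multiplies $N/k$ by $2B_l$, so $N/k=N_h\Pi\in[L/2,L]$. Also $k\le\Pi$, $N\le L^2$, and $|\Sigma|\le2(2N)^h$. These give the size bounds.

Suppose that $p_0$ has degree at most $\rho_0N_0$ and $\|p_0-s_0\|_\infty\le0.45$. We construct $p_l$ of degree $D_l\le\rho_lN_l$ with $\|p_l-s_l\|_\infty<1/2$.

If $D_l=0$, let $p_{l+1}$ be the same constant. Otherwise $D_l/N_{l+1}\le2B_l^2\rho_l$, so Lemma C.2 applies. Let $p_{l+1}$ be the resulting function, and let $J_l$ be the value of $J$. By (6),
$$D_{l+1}\le J_l-1\le\rho_{l+1}N_{l+1},\qquad J_l\le D_l.$$
In particular, the integers $J_l$ that occur are positive and strictly decreasing.

Inductively $\|p_l\|_\infty\le3/2$. By the two lemmas, step $l$ increases the error by at most $1/B_l+\frac32\,150^{-J_l}$, where the second term is absent if $D_l=0$. At every level, the error is therefore at most
$$0.45+\frac1{64}+\frac32\cdot\frac1{149}<\frac12.$$
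This completes the induction.

Finally, $D_h\le\rho_hL<1$, so $p_h$ is constant. No constant is at distance less than $1/2$ from both values of $u_1$. This is a contradiction. □

## D From Patterns to Attack Vectors

*Proof of Theorem 3.5.* Apply Theorem 3.4 with $L=(100\pi\epsilon)^{-2}$. By the choice of $C_0$, we have $\kappa\ge16k$ and $\kappa\ge\ln(N|\Sigma|)$. Put
$$\gamma=\sqrt{k/N},\qquad\Delta=\frac{\arcsin\gamma}\pi,\qquad M=\lfloor m^{1/(2k)}\rfloor.$$
Then $\Delta\ge\gamma/\pi\ge100\epsilon$. For small $\epsilon_0$, we also have $\gamma\le3/5$ and
$$M\ge m^{1/(4k)}\ge m^{4/\kappa}\ge e^{4\kappa}\ge\max\{N|\Sigma|,\,11^{8/\rho}\}.\tag{7}$$

*Step 1: duality.* By linear programming duality, there is $\psi:\Sigma^N\to\mathbb R$ with $\sum_u|\psi(u)|=1$ and $\sum_u\psi(u)s(u)\ge0.45$ that is orthogonal to all functions of degree at most $\rho N$. It is orthogonal to constants, so $\psi=(\nu_1-\nu_0)/2$ for probability distributions $\nu_0,\nu_1$. They have equal marginals on every set of at most $\rho N$ positions, and
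$$\mathbb E_{\nu_0}s+\mathbb E_{\nu_1}(1-s)\le0.1.\tag{8}$$

*Step 2: construction.* Identify $\Sigma$ with a cyclic group. Draw a uniformly random table $g:[N]\times[M]\to\Sigma$. For $z\in[M]^N$, write $g(z)=(g(i,z_i))_{i\le N}$.

Work in the Euclidean space with orthonormal basis $\mathbf e_{i,j,\sigma}$ indexed by $[N]\times[M]\times\Sigma$. For $z\in[M]^N$, $u'\in\Sigma^N$ and $C\in\mathcal C$, define unit vectors
$$\mathbf a(z,u')=\frac1{\sqrt N}\sum_{i=1}^N\mathbf e_{i,z_i,u'_i},\qquad
\mathbf b(C,z)=\frac1{\sqrt k}\sum_{(i,\sigma)\in C}\mathbf e_{i,z_i,\sigma-g(i,z_i)}.$$
The map $\mathbf a$ does not depend on $g$. Each $\mathbf b$ uses only $k$ entries of $z$, so there are at most $(N|\Sigma|M)^k\le M^{2k}\le m$ such vectors.

An entry $(i,\sigma)\in C$ contributes $1/\sqrt{Nk}$ to $\langle\mathbf a(z,u-g(z)),\mathbf b(C,z')\rangle$ if $z'_i=z_i$ and $\sigma=u_i$. Otherwise it contributes zero. Hence
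$$\max_{\mathbf b}\,\langle\mathbf a(z,u-g(z)),\mathbf b\rangle=\gamma\,s(u).\tag{9}$$

Independently of $g$, draw $r$ independent standard Gaussian vectors. Let $H$ map a vector to the point of $\{0,1\}^r$ that records the signs of its inner products with them. Let $Y$ consist of all points $H(\mathbf b)$. For $\iota\in\{0,1\}$, let $\mu_\iota$ be the law of
$$x=H\big(\mathbf a(z,u-g(z))\big),$$
where $z$ is uniform and $u\sim\nu_\iota$ is independent of it. Only finitely many triples $(Y,\mu_0,\mu_1)$ can arise.

*Step 3: distances.* A random hyperplane separates unit vectors $\mathbf a,\mathbf b$ with probability $\arccos\langle\mathbf a,\mathbf b\rangle/\pi$. So $d(H(\mathbf a),H(\mathbf b))/r$ has this mean, and is subgaussian with variance proxy $1/(4r)$. For fixed $g,z,u$, the maximal inequality for $m$ subgaussian variables and (9) give
$$\mathbb E_H\left|\frac{d(x,Y)}r-\Big(\frac12-\frac{\arcsin(\gamma s(u))}\pi\Big)\right|\le\sqrt{\frac{\ln(2m)}{2r}}\le\epsilon.$$
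Average the absolute value over $z$ and $u\sim\nu_\iota$, and add the results for $\iota=0,1$. Let $\mathcal E$ be the event that this sum is at most $4\epsilon$. By Markov's inequality, $\Pr_{g,H}[\mathcal E]\ge1/2$.

The function $t\mapsto\arcsin(\gamma t)/\pi$ takes the values $0$ and $\Delta$ at $t=0$ and $t=1$. Between them its derivative is at most $\frac54\gamma/\pi\le\frac54\Delta$. By (8), on $\mathcal E$ the left side of (i) is at most $4\epsilon+\Delta/8\le\Delta/4$.

*Step 4: indistinguishability.* Fix $\phi$ and $H$, and leave $g$ uniform. For $z\in[M]^N$ and $\xi\in\Sigma^N$, put
$$F_z(\xi)=\sum_u\big(\nu_1(u)-\nu_0(u)\big)\,\phi\big(H(\mathbf a(z,u-\xi))\big).$$
Then $|F_z|\le2$, the function $F_z$ does not depend on $g$, and $\operatorname{adv}(\phi)=\mathbb E_zF_z(g(z))$.

Let $I\subseteq[N]$ have size at most $\rho N$. Averaging $\phi(H(\mathbf a(z,u-\xi)))$ over the coordinates of $\xi$ outside $I$ leaves a function that depends on $u$ only through its positions in $I$. The marginals of $\nu_0$ and $\nu_1$ on $I$ agree. Therefore
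$$\mathbb E_{(\xi_i)_{i\notin I}}F_z(\xi)=0.\tag{10}$$

Let $t$ be the largest even integer at most $\sqrt M$. With independent uniform $z^1,\dots,z^t$,
$$\mathbb E_g[\operatorname{adv}(\phi)^t]=\mathbb E_{z^1,\dots,z^t}\,\mathbb E_g\prod_{l=1}^tF_{z^l}(g(z^l)).$$
Call $(l,i)$ *shared* if $z_i^l=z_i^{l'}$ for some $l'\ne l$. Call it a *repeat* if this holds for some $l'<l$.

If $(l,i)$ is not shared, the table entry $g(i,z_i^l)$ occurs only in the $l$th factor. So by (10), the inner expectation vanishes whenever some $l$ has at most $\rho N$ shared pairs. Otherwise there are more than $t\rho N$ shared pairs, and at least half of them are repeats.

Reveal $z^1,\dots,z^t$ in order. Any prescribed $j$ pairs are all repeats with probability at most $(t/M)^j\le M^{-j/2}$. There are $2^{tN}$ sets of pairs, and the product is at most $2^t$ in absolute value. Consequently,
$$\mathbb E_g[\operatorname{adv}(\phi)^t]\le\big(2^{N+1}M^{-\rho N/4}\big)^t.$$
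By Markov's inequality and (7), except with probability $e^{-t}$,
$$|\operatorname{adv}(\phi)|\le e\,2^{N+1}M^{-\rho N/4}\le M^{-\rho N/8}\le m^{-\rho N/(32k)}\le m^{-\rho L/64}.$$
The last expression is $m^{-c_1/\epsilon^2}$, with $c_1=\rho/(64\cdot10^4\pi^2)$.

*Step 5: conditioning.* Step 4 holds for every $H$. Now condition $(g,H)$ on $\mathcal E$. Then (i) always holds, and the failure probability in (ii) is at most $2e^{-t}$. By (7), $t\ge m^{2/\kappa}-2\ge2m^{1/\kappa}+1$. This proves (ii). □

## E Limits of Scaling Up

Set $c_0=c_1/2$, and take $\epsilon_0$ small enough that $c_0/\epsilon_0^2\ge2$.

*Proof of Theorem 3.2.* Take any outcome $(Y,\mu_0,\mu_1)$ of Theorem 3.5, and pad all vectors with zeros to length $n$. Let $y(x)$ be a point of $Y$ nearest to $x$, and put $Z=\mathbb E_{\mu_1}e^{d(x,Y)/r}\in[1,e]$. Define an instance with benign distribution $\mu_0$, attack vectors $Y$, and probabilities
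$$w_0=\frac1{1+Z},\qquad w_y=w_0\,\mathbb E_{\mu_1}\big[e^{d(x,Y)/r}\,\mathbf 1[y(x)=y]\big].$$
These sum to one. Set $\delta=1/r$ and $G=V=P_A=c=1$. Every policy is then feasible.

The attacker who prefers $y(x)$ may submit $x$, so $v_{y(x)}(f)\ge e^{-d(x,Y)/r}f(x)$. Hence $\sum_yw_yv_y(f)\ge w_0\mathbb E_{\mu_1}f$. Every policy therefore satisfies
$$U(q)\le w_0\big(\mathbb E_{\mu_0}f-\mathbb E_{\mu_1}f\big)=w_0\operatorname{adv}(q).\tag{11}$$

Next consider $f^*(x)=\min\{1,e^{d(x,Y)/r-1}\}$. It holds every attacker to at most $1/e$. On the supports of $\mu_0$ and $\mu_1$ we have $d(x,Y)\le r$, so $Z/e=\mathbb E_{\mu_1}f^*$. The derivative of $t\mapsto e^{t-1}$ lies in $[1/e,1]$ on $[0,1]$. Property (i) now gives
$$\mathrm{OPT}\ge w_0\big(\mathbb E_{\mu_0}f^*-\mathbb E_{\mu_1}f^*\big)\ge\frac1{1+e}\Big(\frac\Delta e-\frac\Delta4\Big)\ge3\epsilon.$$
Combining this with (11), every $\epsilon$-optimal policy of this instance has
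$$\operatorname{adv}(q)\ge2\epsilon.\tag{12}$$

By (ii) and a union bound over the restrictions of $\mathcal D$, some outcome has $|\operatorname{adv}(\phi)|\le m^{-c_1/\epsilon^2}$ for all $\phi\in\mathcal D$. In its instance, (12) forces every $\epsilon$-optimal $q=\sum_j\alpha_j\phi_j$ to satisfy
$$\sum_j|\alpha_j|\ge2\epsilon\,m^{c_1/\epsilon^2}\ge m^{c_0/\epsilon^2}.$$
The last step uses $m\ge1/\epsilon$. □

For the remaining results we use the following form of Grothendieck's inequality (see [19]). A finite matrix with entries $\langle\Phi_x,\Theta_\omega\rangle$, where $\|\Phi_x\|\le1$ and $\|\Theta_\omega\|\le W$, is a linear combination of rank-one sign matrices with total weight at most $2W$.

**Lemma E.1.** *Let $\omega$ be the random outcome in Theorem 3.5. Suppose $A_\omega(x)=\langle\Phi(x),\Theta_\omega\rangle$, where $\Phi$ does not depend on $\omega$, $\|\Phi(x)\|\le1$, and $\|\Theta_\omega\|\le W$. Then*
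$$\mathbb E_\omega\operatorname{adv}(A_\omega)\le6W\,m^{-c_1/\epsilon^2}.$$

*Proof.* By (ii) and (3), every fixed sign function $\phi$ satisfies
$$\mathbb E_\omega|\operatorname{adv}(\phi)|\le m^{-c_1/\epsilon^2}+2\exp(-2m^{1/\kappa})\le3m^{-c_1/\epsilon^2}.$$
Apply this to each rank-one term in the decomposition of $A_\omega(x)$. □

*Proof of Corollary 3.3.* Take $r=\lceil\epsilon^{-2}\ln m\rceil$.

(a) The parities have $2^r$ distinct restrictions to the subcube, and $2^r\le\exp(m^{1/\kappa})$ by (3). So Theorem 3.2 applies to them. Every Fourier coefficient of a policy has absolute value at most one. The number of nonzero coefficients is thus at least the weight.

(b) Suppose the space has dimension less than $m^{c_0/\epsilon^2}$. By Auerbach's lemma, it has a basis with $\|\phi_j\|_\infty=1$ in which every coefficient of any element $q$ is at most $\|q\|_\infty$ in absolute value. Every policy in the space then has weight less than $m^{c_0/\epsilon^2}$. By (3), Theorem 3.2 applies to this basis, which gives a contradiction.

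(c) Suppose that the instance built from each outcome $\omega$ has an $\epsilon$-optimal policy with $\|\Theta_\omega\|\le m^{c_0/\epsilon^2}$. Then (12) and Lemma E.1 give
$$2\epsilon\le6m^{-c_0/\epsilon^2}\le6m^{-2}\le6\epsilon^2,$$
which is false for small $\epsilon$. □

## F Approximate Near Neighbor

*Proof of Theorem 4.1.* The upper bound is the protocol of [4]. For the lower bound, apply Theorem 3.5 with $r=n$, and set $R=(\frac12-\frac23\Delta)n$. Since $\Delta\ge100\epsilon$, we have $(1+\epsilon)R\le(\frac12-\frac13\Delta)n$. By (i) and Markov's inequality, every outcome satisfies
$$\Pr_{\mu_0}[d(x,Y)<(1+\epsilon)R]+\Pr_{\mu_1}[d(x,Y)>R]\le\frac{\Delta/4}{\Delta/3}=\frac34.$$

Take a protocol that exchanges $T$ qubits, and reduce its error to $1/16$ by a constant number of repetitions. Let $A_Y(x)\in[0,1]$ be the probability that it answers "near". For every outcome,
$$\operatorname{adv}(A_Y)\ge1-\frac34-\frac2{16}=\frac18.$$

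Linial and Shraibman [19] show that the acceptance matrix of a protocol exchanging $O(T)$ qubits, with any prior entanglement, factors as $A_Y(x)=\langle\Phi(x),\Theta_Y\rangle$ with $\|\Phi(x)\|\le1$ and $\|\Theta_Y\|\le2^{O(T)}$. Lemma E.1 gives
$$\frac18\le2^{O(T)}\,m^{-c_1/\epsilon^2}.$$
Hence $T=\Omega(\epsilon^{-2}\log m)$. □
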